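# How Reproducible Is SIMBA? A Sharp Square-Root Law for Minibatch Inversion with Denoising Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Minibatch algorithms make large tomographic problems tractable, but their output depends on a random seed. Since the measurements leave part of the object undetermined, nothing obviously keeps two runs on the same data together. We determine how fast the runs can separate for SIMBA, the minibatch form of regularization by denoising, with least-squares data terms. The standard estimate lets the variance of a voxel grow linearly in the number of iterations $t$. We prove that, for bounded gradient noise and every nonexpansive denoiser, it grows at most like $\sqrt t$, and we construct a denoiser that attains this rate. The growth disappears if the sampling error is replaced by Gaussian noise of the same covariance. For a step-size proportional to $1/\sqrt t$, the standard estimate does not vanish, whereas ours is $O(1/\sqrt t)$ with no assumption on the noise or the conditioning. For spectrally normalized networks, we also prove that SIMBA follows the batch trajectory for an exponentially long time.

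## 1. Introduction

Optical tomography is a quantitative technique: the reconstructed voxel values are read as measurements of refractive index. Yet the data do not determine all of these values. Intensity diffraction tomography (IDT), for example, is blind to the mean of the phase, and its limited range of illumination angles leaves a cone of spatial frequencies unobserved [2]. These components must come from the prior.

Wu *et al.* [1] introduced SIMBA to use learned priors on large IDT datasets. It combines regularization by denoising (RED) [3] with gradients computed from a few randomly chosen illuminations. Their theorem shows that the fixed-point residual becomes small on average. In an ill-posed problem, however, very different images can all have small residuals.

In this paper, we ask how much the image changes when SIMBA is run again on the same data with another seed. Sampling errors enter only through the measured components, where the data term damps them. A nonlinear denoiser can transfer them to the unmeasured components, where nothing need damp them. One might therefore expect a random walk, with variance proportional to $t$.

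We show that nonexpansiveness rules this out. For step-size $\gamma$, minibatch size $B$, and bounded gradient noise, every Lipschitz feature of the image has variance
$$O\left(\frac{\gamma}{B}+\frac{\gamma^2\sqrt t}{B^{3/2}}\right),$$
in place of the standard $O(\gamma^2t/B)$. Neither term can be removed. The result needs no strong convexity, explicit regularizer, or uniqueness of the fixed point. We complement it with a stronger form of reproducibility for neural denoisers.

Section 2 reviews the algorithm and earlier work. Section 3 describes our approach, and Section 4 states the upper bounds. Section 5 establishes their sharpness, and Section 6 concludes. The proofs are in the appendices.

## 2. Background

### 2.1 Inverse Problem

After real and imaginary parts are separated, linearized IDT provides a real matrix $A_i$ and a data vector $y_i$ for each of $I$ illuminations. For an image $x\in\mathbb R^n$, set
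$$g_i(x)=\tfrac12\|A_ix-y_i\|^2,\qquad g=\frac1I\sum_{i=1}^I g_i,\qquad Q=\frac1I\sum_{i=1}^I A_i^{\mathsf T}A_i .$$
This is the loss used in all the experiments of [1]. We write $\|z\|_Q^2=\langle z,Qz\rangle$. The matrix $Q$ may be singular.

### 2.2 Online Regularization by Denoising

Given a denoiser $\mathsf D$ and a weight $\tau>0$, RED looks for a zero of $\mathsf G=\nabla g+\mathsf H$, where $\mathsf H=\tau(\mathrm{Id}-\mathsf D)$. From a deterministic point $x^0$, SIMBA iterates
$$x^{k+1}=x^k-\gamma\Big(\frac1B\sum_{m=kB+1}^{(k+1)B}\nabla g_{i_m}(x^k)+\mathsf H(x^k)\Big),\tag{1}$$
where the indices $i_m$ are independent and uniform on $\{1,\dots,I\}$. The batch iteration is $\bar x^{k+1}=\bar x^k-\gamma\mathsf G(\bar x^k)$, with $\bar x^0=x^0$.

The analysis in [1] assumes that the minibatch gradient has variance at most $\nu^2/B$ at every iteration. It gives an average squared residual of $O(1/\sqrt t)$ for
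$$\gamma=\frac1{(L+2\tau)\sqrt t},\tag{2}$$
where $L$ is a Lipschitz constant of the $\nabla g_i$. Tamizholi *et al.* [4] have recently obtained optimal last-iterate residual bounds for nonexpansive stochastic approximation.

### 2.3 Variability of Stochastic Algorithms

Under the assumptions of [1], the batch step is nonexpansive and the sampling error is centered. Hence every 1-Lipschitz function $f$ satisfies
$$\operatorname{Var}f(x^t)\le \mathbb E\|x^t-\bar x^t\|^2\le\gamma^2t\nu^2/B.\tag{3}$$
At the step-size (2), this does not tend to zero. Ahn *et al.* [5], who formalized reproducibility in optimization, showed that the corresponding trade-off between accuracy and variability is optimal for smooth convex problems with general stochastic gradients. High-probability reproducibility is studied in [6].

Better bounds are known under stronger hypotheses. Fathi and Frikha [7] proved concentration for strongly monotone mean fields. Recent analyses of constant-step methods [8, 9] use contraction toward a unique stationary law.

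The closest result to ours is that of Jain *et al.* [10]. For unregularized least squares, they bounded the covariance of the iterates by a multiple of $\gamma\,\mathrm{Id}$ that does not depend on the smallest eigenvalue of $Q$. We borrow their normalization of the noise. Their proof uses a closed linear recursion for the covariance, which a nonlinear denoiser destroys.

## 3. Proposed Approach

### 3.1 Measuring the Sampling Noise

We measure reproducibility by $\operatorname{Var}f(x^t)$, where $f:\mathbb R^n\to\mathbb R$ is 1-Lipschitz. This is half the mean squared difference between two independent runs. Examples of $f$ are a voxel value, an average over a region, and the distance to the true object.

Let $\xi_i(x)=\nabla g_i(x)-\nabla g(x)$. Define $s(x)$ as the smallest nonnegative number such that
$$\frac1I\sum_i\langle\xi_i(x),z\rangle^2\le s(x)^2\|z\|_Q^2\quad\text{for all }z,$$
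and let $\kappa(x)=\big(\frac1I\sum_i\|\xi_i(x)\|^4\big)^{1/4}$. Both are controlled by the data misfit $\rho(x)=\max_i\|A_ix-y_i\|$. If $\|A_i\|^2\le L$ for all $i$, then
$$s(x)\le\rho(x),\qquad \frac1I\sum_i\|\xi_i(x)\|^2\le L\rho(x)^2,\qquad \kappa(x)^2\le2L\rho(x)^2.\tag{4}$$
The first two inequalities bound a variance by a second moment, using $\langle\nabla g_i(x),z\rangle=\langle A_ix-y_i,A_iz\rangle$. The third follows from the second and $\|\xi_i(x)\|\le2\sqrt L\rho(x)$.

### 3.2 Comparison with a Biased Run

Comparison with the batch iteration cannot improve (3) in general, because all random runs may drift away from it together. Such drift is familiar for stochastic gradient descent near a manifold of minimizers [11], and it occurs in Theorem 3 below.

We instead couple SIMBA to a run whose sampling is biased toward large values of $f(x^t)$. This follows the transportation method of Marton [12] and Djellout *et al.* [13]. The new point is that the coupling needs no contraction. The mean effect of the bias is absorbed by the data term. The remaining cost comes from draws on which the two runs disagree, and on average there are only $O(\sqrt{tB})$ of these among the $tB$ draws.

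## 4. Reproducibility Analysis

Throughout, $0<\gamma\le1/(L+2\tau)$, which is the full range of step-sizes allowed in [1].

**Assumption 1.** *The data terms are $g_i(x)=\frac12\|A_ix-y_i\|^2$, with $\|A_i\|^2\le L$.*

No lower bound on the singular values is required.

**Assumption 2.** *The denoiser satisfies $\|\mathsf D(x)-\mathsf D(x')\|\le\|x-x'\|$ for all $x,x'$.*

It need not be differentiable or derive from a regularizer.

**Assumption 3.** *There is a point $x^*$ with $\mathsf G(x^*)=0$.*

We write $R=\|x^0-x^*\|$. Our main bound does not need this last assumption.

**Theorem 1.** *Under Assumptions 1 and 2, for all $t,B\ge1$ and every 1-Lipschitz $f$,*
$$\operatorname{Var}f(x^t)\le544\;\mathbb E\max_{0\le k<t}\left[\frac{\gamma\,s(x^k)^2}{B}+\frac{\gamma^2\kappa(x^k)^2\sqrt t}{B^{3/2}}\right].$$

*Proof.* See Appendix B.

Suppose, as in [1], that $\frac1I\sum_i\|\xi_i(x^k)\|^2\le\nu^2$ along every run. The $\xi_i$ lie in the range of $Q$, so $s^2\le\nu^2/\mu$, where $\mu$ is the smallest positive eigenvalue of $Q$. Also $\kappa^2\le\sqrt I\,\nu^2$. At any fixed step-size, the variance is therefore $O(\sqrt t)$.

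Over the time range relevant to (2), we can drop both the noise assumption and the dependence on $\mu$ and $I$.

**Corollary 1.** *Under Assumptions 1–3, if $\gamma^2L^2t\le B$, then every 1-Lipschitz $f$ satisfies*
$$\operatorname{Var}f(x^t)\le C\,\frac{\gamma}{B}\big(\rho(x^*)^2+LR^2\big)$$
*for an absolute constant $C$. In particular, the step-size (2) gives*
$$\operatorname{Var}f(x^t)\le C\,\frac{\rho(x^*)^2/L+R^2}{B\sqrt t}.$$

*Proof.* See Appendix B.

Thus the step-size that drives the residual to zero also makes each voxel asymptotically independent of the seed. The order $\gamma/B$ is the same as for least squares without a denoiser.

These results compare random runs with one another. An experiment in [1] also found close agreement with the batch reconstruction. We can prove such agreement for the following class of denoisers.

**Definition 1.** *A denoiser has finite type if there is a finite set $\mathcal N$ of matrices of norm at most one such that, for all $x,x'$,*
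$$\mathsf D(x)-\mathsf D(x')=N(x-x')\quad\text{for some }N\in\operatorname{conv}\mathcal N.$$

Two families of networks have finite type.

- *Spectrally normalized feedforward networks.* Suppose the weights satisfy $\|W_j\|\le1$ and the activations are entrywise and 1-Lipschitz. Then we can take $N=W_mE_{m-1}\cdots E_1W_1$, with $E_j$ diagonal and entries in $[-1,1]$. By multilinearity, $N$ is a convex combination of the products with diagonal entries $\pm1$. This vertex reduction is familiar from Lipschitz certification [14].
- *Nonexpansive ReLU networks, including those with skip connections.* Such a network is affine on each of finitely many full-dimensional closed polyhedra covering $\mathbb R^n$. Let $\mathcal N$ consist of the linear parts, and split the segment from $x'$ to $x$ among the polyhedra.

Applying a denoiser slice by slice, as in [1], preserves finite type.

**Theorem 2.** *Suppose that Assumptions 1 and 3 hold and $\mathsf D$ has finite type. There is $c>0$, independent of $\gamma$, $B$, and $t$, such that for all $0<\varepsilon\le1$,*
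$$\mathbb P\Big(\max_{k\le t}\|x^k-\bar x^k\|>\varepsilon\Big)\le2t\exp(-cB\varepsilon^2/\gamma).$$

*Proof.* See Appendix C.

For a fixed tolerance, (3) guarantees agreement for about $B/\gamma^2$ iterations. Theorem 2 extends this to a number exponential in $B/\gamma$, even when there is a continuum of fixed points. The constant $c$ depends on the problem and the network, and it may be very small.

## 5. Validation by Exact Examples

### 5.1 Two Linear Examples

Take $n=1$, $I=2$, $\mathsf D=\mathrm{Id}$, $A_i=\sqrt L$, $y_{1,2}=\pm s$, and $x^0=x^*=0$. Then
$$\operatorname{Var}x^t=\frac{\gamma s^2}{B}\cdot\frac{1-(1-\gamma L)^{2t}}{2-\gamma L}.$$
Once $\gamma Lt\ge1$, this matches both Corollary 1 and the first term of Theorem 1 up to absolute constants.

Next take $g_{1,2}(x)=\pm x$ and $\mathsf D=\mathrm{Id}$. Then $\operatorname{Var}x^t=\gamma^2t/B$. So Assumption 1 cannot be weakened to smoothness and convexity alone.

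### 5.2 An Extremal Denoiser

The second term of Theorem 1 is attained by a single denoiser at all large times.

**Theorem 3.** *Fix $L,\tau>0$, $B\ge1$, and $0<\gamma\le1/(L+2\tau)$. There is a problem satisfying Assumptions 1–3, with $\mathsf G(x^0)=0$ and with each $\xi_i$ independent of $x$, for which the following hold.*

*(i) Some coordinate $v$, on which no $A_ix$ depends, satisfies*
$$\operatorname{Var}v^t\ge c\sqrt t\qquad(t\ge t_0).$$
*Moreover, $\mathbb E\|x^t-\bar x^t\|^2\ge ct$ for $t\ge t_0$. The constants $c>0$ and $t_0$ depend only on $\gamma\tau$.*

*(ii) If $\gamma=1/(L+2\tau)$, one can take $n=3$. For $t\ge t_0$, the bound of Theorem 1 is then attained up to a factor depending only on $\tau/L$.*

*(iii) If the minibatch errors are replaced by independent centered Gaussian vectors of the same covariance, then $\operatorname{Var}f(x^t)\le6\gamma s^2/B$ for all $t$ and all 1-Lipschitz $f$.*

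*Proof.* See Appendix D.

The step-size in (ii) is the one used in the experiments of [1]. Part (iii) shows that a Gaussian model of the sampling error misses the growth entirely. Our denoiser exploits the discreteness of sampling: it reads a sign determined by the latest minibatch from the measured coordinates, and records it in an unmeasured one.

The resulting standard deviation $t^{1/4}$ has a static counterpart in the classical example showing that Talagrand's concentration inequality on the cube needs convexity [15]. Here it is produced by iterating one fixed nonexpansive denoiser.

## 6. Conclusion

For least-squares data terms and the assumptions of [1], the worst-case variance of SIMBA at a fixed step-size grows exactly like $\sqrt t$. At the step-size (2), it decays like $1/\sqrt t$, with no assumption on the noise. Spectrally normalized networks also keep the iterates near the batch trajectory for an exponentially long time.

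We have not optimized the constants. The coefficient of $\sqrt t$ is shown to be sharp only at the largest step-size. Beyond the time range of Corollary 1, the $\sqrt t$ law uses a bound on the gradient noise along the run, as does the analysis in [1].

## Appendix A. Background Material

We use four standard facts.

- *Cocoercivity.* Under Assumption 2, $h=\mathsf H(x)-\mathsf H(x')$ satisfies $\|h\|^2\le2\tau\langle h,x-x'\rangle$.
- *Kirszbraun's theorem.* A nonexpansive map from a subset of $\mathbb R^n$ to $\mathbb R^n$ has a nonexpansive extension to $\mathbb R^n$.
- *Gaussian Poincaré inequality.* A $K$-Lipschitz function of a standard Gaussian vector has variance at most $K^2$.
- *Pinelis' inequality* [16]. If Euclidean martingale differences satisfy $\|d_j\|\le b_j$ for constants $b_j$, then $\mathbb P(\|\sum_jd_j\|\ge a)\le2\exp(-a^2/(2\sum_jb_j^2))$.

A matrix $F$ is *firmly nonexpansive* if $\|p-Fp\|^2\le\|p\|^2-\|Fp\|^2$ for all $p$. This holds for $(\mathrm{Id}+N)/2$ whenever $\|N\|\le1$. The next statement is a form of the bounded-variation theorem of Vladimirov *et al.* [17]. See [18] for related boundedness results on products of projections. We include a proof.

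**Proposition 1.** *For every finite family $\mathcal A$ of firmly nonexpansive matrices, there is $K$ such that every sequence $p_{j+1}=F_jp_j$ with $F_j\in\mathcal A$ satisfies*
$$\sum_{j<r}\|p_{j+1}-p_j\|\le K\big(\|p_0\|^2-\|p_r\|^2\big)^{1/2}.$$

*Proof.* We use induction on $|\mathcal A|$, the empty family being trivial. Let $V$ be the common fixed space. A nonexpansive matrix has the same fixed vectors as its transpose, so $V^\perp$ is invariant. Projecting onto $V^\perp$ changes neither side, so assume $p_0\in V^\perp$. By compactness, $\max_F\|p-Fp\|\ge\theta\|p\|$ on $V^\perp$ for some $\theta\in(0,1]$.

Cut the sequence of matrices into successive shortest blocks that use all of $\mathcal A$, followed by an incomplete remainder. Each piece uses a proper subfamily and then at most one more matrix. By induction, its path length is at most $K'\sqrt\Delta$, where $\Delta$ is its decrease in squared norm and $K'\ge1$ depends only on $\mathcal A$. This settles the case with no complete block.

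Suppose a complete block starts at $p$ and applies $F$ at $p'$. Since $\mathrm{Id}-F$ is nonexpansive,
$$\|p-Fp\|\le\|p-p'\|+\|p'-Fp'\|\le K'\sqrt\Delta .$$
Hence $\theta\|p\|\le K'\sqrt\Delta$, and the block multiplies the norm by at most $q=(1-\theta^2/K'^2)^{1/2}<1$. The total length is thus at most $K'\|p_0\|/(1-q)$. Finally, the first block gives $\|p_0\|\le(K'/\theta)(\|p_0\|^2-\|p_r\|^2)^{1/2}$. ∎

## Appendix B. Proof of Theorem 1 and Corollary 1

Fix $t$, and let $\Lambda(x^k)$ denote the bracket in Theorem 1. Let $\mathcal F_m$ be generated by $i_1,\dots,i_m$. The probability space is finite.

**(a) One iteration.** Fix a minibatch. Let $\widehat{\mathsf P}$ be its update map in (1), and let $\widehat Q$ be its average of the matrices $A_i^{\mathsf T}A_i$. We claim that, for $z=x-x'$ and any vector $e$,
$$\|\widehat{\mathsf P}x-\widehat{\mathsf P}x'+\gamma e\|^2\le\|z\|^2-\tfrac23\gamma\langle z,\widehat Qz\rangle+2\gamma\langle z,e\rangle+4\gamma^2\|e\|^2.\tag{5}$$
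With $h=\mathsf H(x)-\mathsf H(x')$, the vector on the left is $z-\gamma(\widehat Qz+h-e)$. The weights $\frac34\gamma L$, $\gamma\tau$, and $\frac14$ have sum at most one. The weighted Cauchy–Schwarz inequality and cocoercivity give
$$\gamma^2\|\widehat Qz+h-e\|^2\le\frac{4\gamma}{3L}\|\widehat Qz\|^2+\frac\gamma\tau\|h\|^2+4\gamma^2\|e\|^2\le\tfrac43\gamma\langle z,\widehat Qz\rangle+2\gamma\langle z,h\rangle+4\gamma^2\|e\|^2.$$
Expanding the square proves (5).

**(b) Biased sampling.** Fix any initial point, a horizon $r\le t$, and a level $\lambda>0$. Set
$$T=r\wedge\min\{k:\Lambda(x^k)>\lambda\}.$$
Let $Z$ be $\mathcal F_{TB}$-measurable, with
$$Z\ge\tfrac12,\qquad\mathbb EZ=1,\qquad\operatorname{Var}Z\le\tfrac14,\tag{6}$$
and put $Z_m=\mathbb E[Z\mid\mathcal F_m]$. Consider the law with density $Z$, and write $\widetilde{\mathbb E}$ for its expectation. Under this law, the conditional distribution $q_m$ of the $m$th index has density $Z_m/Z_{m-1}$ with respect to the uniform distribution. Define
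$$\chi_m=\Big(\frac1I\sum_i(Iq_m(i)-1)^2\Big)^{1/2}.$$
Then $\chi_m=0$ for $m>TB$, and
$$\widetilde{\mathbb E}\sum_{m\le rB}\chi_m^2=\mathbb E\sum_{m\le rB}\frac{(Z_m-Z_{m-1})^2}{Z_{m-1}}\le2\operatorname{Var}Z\le\frac12.\tag{7}$$

**(c) Coupling.** Draw the pairs $(\tilde i_m,i_m)$ successively, each from a maximal coupling of $q_m(\cdot\mid\tilde i_1,\dots,\tilde i_{m-1})$ and the uniform distribution. The $\tilde i_m$ generate a biased run $\tilde x^k$, and the $i_m$ generate an ordinary run $x^k$. In this step, $T$ and $\chi_m$ refer to the biased run.

For $kB<m\le(k+1)B$, set
$$e_m=\xi_{i_m}(\tilde x^k)-\xi_{\tilde i_m}(\tilde x^k),\qquad e=\frac1B\sum_me_m.$$
The difference $z^k=\tilde x^k-x^k$ satisfies $z^{k+1}=\widehat{\mathsf P}\tilde x^k-\widehat{\mathsf P}x^k+\gamma e$, where $\widehat{\mathsf P}$ uses the uniform indices.

Below, $\xi_i$, $s$, and $\kappa$ are evaluated at $\tilde x^k$. Given all earlier pairs, $e_m$ has mean $\bar e_m=\sum_i(1/I-q_m(i))\xi_i$. By Cauchy–Schwarz,
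$$|\langle z,\bar e_m\rangle|\le\chi_ms\|z\|_Q\quad\text{for all }z,\qquad\text{so}\qquad\|\bar e_m\|^2\le Ls^2\chi_m^2.$$
Also, $e_m=0$ when the indices agree. On disagreement, their distributions are the positive and negative parts of $q_m-1/I$. The conditional second moment of $e_m$ is therefore at most
$$2\sum_i|q_m(i)-1/I|\,\|\xi_i\|^2\le2\kappa^2\chi_m.$$

Let $\mathbb E_k$ condition on the first $kB$ pairs. Young's inequality and the orthogonality of the differences $e_m-\bar e_m$ give
$$2\gamma\,\mathbb E_k\langle z^k,e\rangle\le\tfrac23\gamma\|z^k\|_Q^2+\frac{3\gamma s^2}{2B}\sum_m\mathbb E_k\chi_m^2,$$
$$\mathbb E_k\|e\|^2\le\frac{2Ls^2}{B}\sum_m\mathbb E_k\chi_m^2+\frac{4\kappa^2}{B^2}\sum_m\mathbb E_k\chi_m.$$
Insert these in (5). Since $\mathbb E_k\widehat Q=Q$ and $\gamma L\le1$,
$$\mathbb E_k\|z^{k+1}\|^2\le\|z^k\|^2+\sum_m\mathbb E_k\left[\frac{19}2\,\frac{\gamma s^2}B\chi_m^2+16\,\frac{\gamma^2\kappa^2}{B^2}\chi_m\right].$$

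If $\chi_m\ne0$, then $k<T$. In that case $\gamma s^2/B\le\lambda$ and $\gamma^2\kappa^2/B^2\le\lambda/\sqrt{tB}$. By (7) and Cauchy–Schwarz, $\widetilde{\mathbb E}\sum_{m\le rB}\chi_m\le\sqrt{tB/2}$. Summing over $k$ yields
$$\big|\mathbb E[Zf(x^r)]-\mathbb Ef(x^r)\big|^2\le\mathbb E\|z^r\|^2\le\Big(\frac{19}4+\frac{16}{\sqrt2}\Big)\lambda\le17\lambda.\tag{8}$$

**(d) Variance up to the stopping time.** Let $M=\mathbb E[f(x^r)\mid\mathcal F_{TB}]-\mathbb Ef(x^r)$, and let $a=(\mathbb EM_+^2)^{1/2}$. If $a>0$, then
$$Z=1+\frac{M_+-\mathbb EM_+}{2a}$$
satisfies (6), and $\mathbb E[Zf(x^r)]-\mathbb Ef(x^r)=\mathbb E[ZM]=a/2$. Thus (8) gives $a^2\le68\lambda$. Applying the same argument to $-f$, we obtain
$$\mathbb EM^2\le136\lambda.\tag{9}$$

**(e) Removing the stopping time.** Put $M_k=\mathbb E[f(x^t)\mid\mathcal F_{kB}]$ and $\Lambda^*=\max_{k<t}\Lambda(x^k)$. For $j\in\mathbb Z$, let
$$T_j=t\wedge\min\{k:\Lambda(x^k)>2^j\}.$$
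On the event $\{T_j<t\}=\{\Lambda^*>2^j\}$, restart the algorithm at $x^{T_j}$. Applying (9) conditionally, with $r=t-T_j$ and $\lambda=2^{j+1}$, gives
$$\mathbb E(M_{T_{j+1}}-M_{T_j})^2\le136\cdot2^{j+1}\,\mathbb P(\Lambda^*>2^j).$$
These increments are orthogonal. We have $T_j=t$ for large $j$, and (9) shows that $M_{T_j}\to M_0$ in mean square as $j\to-\infty$. Therefore
$$\operatorname{Var}f(x^t)\le136\,\mathbb E\sum_{j:\,2^j<\Lambda^*}2^{j+1}\le544\,\mathbb E\Lambda^*.$$
This proves Theorem 1.

**(f) The corollary.** Let $e^k$ be minus the minibatch average of the $\xi_i(x^*)$. Then $x^{k+1}-x^*=\widehat{\mathsf P}x^k-\widehat{\mathsf P}x^*+\gamma e^k$. The vector $e^k$ is centered and independent of the past, and (4) gives $\mathbb E\|e^k\|^2\le L\rho(x^*)^2/B$. Set
$$S=\mathbb E\max_{k\le t}\|x^k-x^*\|^2,\qquad V=\gamma^2tL\rho(x^*)^2/B.$$
The martingale $\sum_k2\gamma\langle x^k-x^*,e^k\rangle$ has second moment at most $4SV$. Summing (5) and using Doob's inequality gives $S\le R^2+4V+4\sqrt{SV}$. Hence $S\le2R^2+24V$.

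Now assume $\gamma^2L^2t\le B$. Since $\rho(x)\le\rho(x^*)+\sqrt L\|x-x^*\|$,
$$\mathbb E\max_{k\le t}\rho(x^k)^2\le2\rho(x^*)^2+2LS\le50\rho(x^*)^2+4LR^2.$$
By (4), $\Lambda(x)\le3\gamma\rho(x)^2/B$. Theorem 1 completes the proof. ∎

## Appendix C. Proof of Theorem 2

**(a) A length seminorm.** Apply Proposition 1 to the family
$$\mathcal A=\{\mathrm{Id}-Q/L\}\cup\{(\mathrm{Id}+N^{\mathsf T})/2:N\in\mathcal N\}.$$
Let $\ell(p)$ be the supremum of the lengths of all finite paths generated by $\mathcal A$ from $p$. This is a seminorm, and $\ell(p)\le K\|p\|$ with $K$ independent of $\gamma$. Prepending a step to a path shows that
$$\ell(Fp)+\|p-Fp\|\le\ell(p)$$
for $F\in\mathcal A$. By convexity, this also holds for $F\in\operatorname{conv}\mathcal A$.

For $N\in\operatorname{conv}\mathcal N$, let $C_N=\mathrm{Id}-\gamma Q-\gamma\tau(\mathrm{Id}-N)$. Its transpose is the convex combination
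$$C_N^{\mathsf T}=(1-\gamma L-2\gamma\tau)\,\mathrm{Id}+\gamma L\Big(\mathrm{Id}-\frac QL\Big)+2\gamma\tau\,\frac{\mathrm{Id}+N^{\mathsf T}}2.$$
It follows that
$$\ell(C_N^{\mathsf T}p)+\gamma\tau\|(\mathrm{Id}-N^{\mathsf T})p\|\le\ell(p).\tag{10}$$

**(b) Filtering the noise.** By (5) with $e=0$, every $\widehat{\mathsf P}$ is nonexpansive. The batch step is their average, so $\|\bar x^k-x^*\|\le R$. Let $T$ be the first $k$ with $\|x^k-\bar x^k\|>1$, and put
$$\nu_0=\max_i\ \max_{\|x-x^*\|\le R+1}\|\xi_i(x)\|.$$
If $\nu_0=0$, the two iterations coincide. Otherwise $Q\ne0$, and we let $\mu$ be its smallest positive eigenvalue.

Let $\widehat\xi^k$ be the minibatch average of the $\xi_i(x^k)$. Define
$$\zeta^0=0,\qquad\zeta^{k+1}=(\mathrm{Id}-\gamma Q)\zeta^k-\gamma\mathbf 1_{\{k<T\}}\widehat\xi^k.$$
Every $\xi_i$ lies in the range of $Q$. Hence each $\zeta^k$ is a sum of martingale differences, one per draw, whose squared bounds add up to at most
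$$\sum_{j\ge0}B(\gamma\nu_0/B)^2(1-\gamma\mu)^{2j}\le\frac{\gamma\nu_0^2}{B\mu}.$$
Pinelis' inequality and a union bound give
$$\mathbb P\Big(\max_{k\le t}\|\zeta^k\|>a\Big)\le2t\exp\Big(-\frac{B\mu a^2}{2\gamma\nu_0^2}\Big).\tag{11}$$

**(c) A pathwise bound.** Choose $N_k\in\operatorname{conv}\mathcal N$ with $\mathsf D(x^k)-\mathsf D(\bar x^k)=N_k(x^k-\bar x^k)$. The vector $z^k=x^k-\bar x^k-\zeta^k$ satisfies $z^0=0$ and, for $k<T$,
$$z^{k+1}=C_{N_k}z^k-\gamma\tau(\mathrm{Id}-N_k)\zeta^k.$$
Fix $r\le t\wedge T$ and a unit vector $p_r$. Define $p_k=C_{N_k}^{\mathsf T}p_{k+1}$ backward in $k$. Then
$$\langle p_r,z^r\rangle=-\sum_{k<r}\gamma\tau\big\langle(\mathrm{Id}-N_k^{\mathsf T})p_{k+1},\zeta^k\big\rangle.$$
Telescoping (10) gives $\sum_{k<r}\gamma\tau\|(\mathrm{Id}-N_k^{\mathsf T})p_{k+1}\|\le\ell(p_r)\le K$. Thus
$$\|x^r-\bar x^r\|\le(K+1)\max_{k\le r}\|\zeta^k\|.$$
If $\max_{k\le t}\|\zeta^k\|\le\varepsilon/(K+1)$, this is at most $\varepsilon\le1$ for every $r\le t\wedge T$, which forces $T>t$. The theorem follows from (11), with $c=\mu/(2\nu_0^2(K+1)^2)$. ∎

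## Appendix D. Proof of Theorem 3

Set $\alpha=\gamma\tau\in(0,\frac12)$, $\epsilon=1/200$, and $\eta=\alpha\epsilon$. We first build a random walk in two unmeasured coordinates, and then realize it as a run of SIMBA.

**(a) Three planar maps.** On the closed convex set $\Omega=\{(w,v):w\ge3,\ w\ge v^2\}$, define $b_0=0$ and
$$b_\omega(w,v)=\big(3w^{-1}+\omega vw^{-3/2},\ \ 2\omega w^{-1/2}-vw^{-3}\big),\qquad\omega=\pm1.$$
Let $S_\omega(p)$ be the projection of $p+\epsilon b_\omega(p)$ onto $\Omega$. In particular, $S_0$ is the identity.

For $\omega=\pm1$, the Jacobian of $b_\omega$ is
$$J=\begin{pmatrix}-3w^{-2}-\frac32\omega vw^{-5/2}&\omega w^{-3/2}\\-\omega w^{-3/2}+3vw^{-4}&-w^{-3}\end{pmatrix}.$$
For $h\in\mathbb R^2$, put $X=|h_1|/w$ and $Y=|h_2|/w^{3/2}$. The terms $\pm\omega w^{-3/2}$ cancel in $\langle h,Jh\rangle$. Using $|v|\le\sqrt w$ and $w\ge3$, we find
$$\langle h,Jh\rangle\le-\tfrac32X^2+XY-Y^2\le-\tfrac12(X^2+Y^2),$$
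$$\|Jh\|^2\le(\tfrac32X+Y)^2+(X+Y)^2\le6(X^2+Y^2).$$
Since $\epsilon\le1/6$, we have $\|\mathrm{Id}+\epsilon J\|\le1$. Hence every $S_\omega$ is nonexpansive.

For $\omega=\pm1$, the first coordinate of $b_\omega$ lies in $[2/w,4/w]$, and the second has modulus at most $3/\sqrt w$. So $\|b_\omega\|^2\le5$. Moreover, for $p=(w,v)$ and $p'=(w',v')$ in $\Omega$,
$$\langle b_\omega(p),p-p'\rangle\le7-2w'/w+3\sqrt{w'/w}\le9.$$
Expanding the square and using $36\epsilon+20\epsilon^2\le\frac14$ gives, for all $\omega,\omega'\in\{-1,0,1\}$,
$$\|S_\omega(p)-S_{\omega'}(p')\|^2\le\|p-p'\|^2+\tfrac14.\tag{12}$$

**(b) The walk.** Start at $p_0=(3,0)$. With independent fair signs $\omega_j$, let
$$p_{j+1}=(1-\alpha)p_j+\alpha S_{\omega_j}(p_j),\qquad p_j=(w_j,v_j)\in\Omega.$$
Since $\Omega+(1,0)\subset\Omega$, projection onto $\Omega$ never decreases the first coordinate. Hence $w_{j+1}\ge w_j+2\eta/w_j$. Convexity and (12) with $\omega'=0$ give $\|p_{j+1}-p_0\|^2\le\|p_j-p_0\|^2+\alpha/4$. Therefore
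$$\sqrt{9+4\eta j}\le w_j\le3+\sqrt{50\eta j}.\tag{13}$$
The reflection $v\mapsto-v$ exchanges $S_1$ and $S_{-1}$, so $\mathbb Ev_j=0$.

**(c) The spread of the walk.** We show that $\mathbb Ev_m^2\ge c\sqrt m$ for large $m$. All constants in this step depend only on $\alpha$.

Put $W=\sqrt{2\eta m}$. For large $m$, (13) gives $W\le w_j\le6W$ whenever $m/2\le j\le m$. Let $r=\sqrt W/4$ and $a=\pi/r$, and define
$$\psi(v)=\begin{cases}1-\cos(av),&|v|\le r,\\2,&|v|>r.\end{cases}$$
The derivative $\psi'$ is Lipschitz, and
$$|\psi'|\le a,\qquad\psi''\ge a^2(1-\psi)\ \text{ a.e.},\qquad0\le\psi(v)\le a^2v^2/2.$$
Set $\beta=2\eta^2a^2/W=16\pi^2\eta/m$, which is of order $W^{-2}$.

Suppose that $m/2\le j<m$ and $|v_j|\le2r$. Then $p_j+\epsilon b_{\pm1}(p_j)\in\Omega$, so the projection is inactive and
$$v_{j+1}=v_j+\omega_j\sigma_j+O(W^{-5/2}),\qquad\sigma_j=2\eta/\sqrt{w_j}.$$
Here $a^2\sigma_j^2/2\in[\beta/6,\beta]$ and $a\sigma_j=O(1/W)$. For large $m$, Taylor's formula gives
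$$\mathbb E[\psi(v_{j+1})\mid p_j]\ge\psi(v_j)+\frac{a^2\sigma_j^2}2\big(1-\psi(v_j)-a\sigma_j\big)-O(W^{-3})\ge(1-\beta)\psi(v_j)+\frac\beta{12}.$$
If instead $|v_j|>2r$, the step has length at most $\sqrt5\,\eta<r$. Then $\psi(v_{j+1})=\psi(v_j)=2$, and the final lower bound still holds.

Iterating from $j=\lceil m/2\rceil$ yields
$$\mathbb E\psi(v_m)\ge\frac{1-(1-\beta)^{\lfloor m/2\rfloor}}{12}.$$
The right side tends to $(1-\exp(-8\pi^2\eta))/12>0$. Hence $\mathbb Ev_m^2\ge2a^{-2}\,\mathbb E\psi(v_m)\ge c\sqrt m$.

**(d) Realization by SIMBA.** Write $x=(u,p)\in\mathbb R^d\times\mathbb R^2$. Take $I=2B$ and $A_ix=Au$ for all $i$, where $A$ is positive diagonal and $\|A\|^2\le L$. Set $y_1=-y_2=y$ and $y_i=0$ otherwise. Choose $y$ so that $\gamma Ay/B=\lambda\mathbf 1$, for a number $\lambda>0$. The $\xi_i$ are then independent of $x$.

Let $\delta_k$ be the number of draws of index 1 minus the number of draws of index 2 in the minibatch that produces $x^k$. In steps (e) and (f), we choose $d$, $A$, $\lambda$, disjoint sets $U_{-1},U_0,U_1\subset\mathbb R^d$, and a nonexpansive map $\Phi$ with these properties:

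- $0\in U_0$ and $\Phi(0)=0$.
- If $u$ and $u'$ lie in different sets, then $\|\Phi(u)-\Phi(u')\|^2+\frac14\le\|u-u'\|^2$.
- Starting from $u^0=0$, the following recursion always satisfies $u^k\in U_{\operatorname{sign}\delta_k}$:
$$u^k=\big((1-\alpha)\mathrm{Id}-\gamma A^2\big)u^{k-1}+\alpha\Phi(u^{k-1})+\lambda\delta_k\mathbf 1.\tag{14}$$

Given these choices, define
$$\mathsf D(u,p)=(\Phi(u),S_\omega(p))\qquad(u\in U_\omega,\ p\in\Omega).$$
This map is nonexpansive by step (a) and the second property. Extend it by Kirszbraun's theorem. The point $x^0=(0,p_0)$ is a zero of $\mathsf G$, so $\bar x^t=x^0$.

Under SIMBA, $u^k$ follows (14), while $p^1=p_0$ and
$$p^{k+1}=(1-\alpha)p^k+\alpha S_{\operatorname{sign}\delta_k}(p^k)\qquad(k\ge1).$$
The $\delta_k$ are independent, identically distributed, and symmetric. Counting the minibatches with exactly one draw from $\{1,2\}$ shows that
$$\mathbb P(\delta_k\ne0)\ge(1-1/B)^{B-1}\ge\exp(-1).$$
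Thus $p^t$ is distributed as the walk of step (b) at an independent binomial time. This time exceeds $t/4$ with probability tending to one, uniformly in $B$. Step (c) and (13) prove both assertions of (i).

**(e) The choices at the largest step-size.** If $\gamma=1/(L+2\tau)$, take $d=1$, $A=\sqrt L$, and $\lambda=2$. Let $\operatorname{clip}$ be the projection onto $[-1,1]$, and set
$$\Phi(u)=\operatorname{clip}(u)-u,\qquad U_0=[-\tfrac12,\tfrac12],\qquad U_{\pm1}=\pm[1,\infty).$$
Since $1-\alpha-\gamma L=\alpha$, recursion (14) becomes $u^k=\alpha\operatorname{clip}(u^{k-1})+2\delta_k$. This lies in $U_{\operatorname{sign}\delta_k}$.

Both $\operatorname{clip}$ and $-\Phi$ are nondecreasing, and their sum is the identity. Hence
$$|u-u'|^2\ge|\Phi(u)-\Phi(u')|^2+|\operatorname{clip}(u)-\operatorname{clip}(u')|^2.$$
The last term is at least $\frac14$ for points in different sets, so all the required properties hold.

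Here $\xi_{1,2}=\mp(2B/\gamma,0,0)$, and the other $\xi_i$ vanish. The bracket in Theorem 1 therefore equals $4(1+2\tau/L)+4\sqrt t$. Since $\alpha$ depends only on $\tau/L$, this proves (ii).

**(f) The choices at any step-size.** Take $\Phi=0$, and give $A$ distinct diagonal entries. The matrix in (14) then has distinct diagonal entries $\theta_1,\dots,\theta_d$ in $(0,\theta)$, where $\theta=1-\alpha$. Define the compact sets
$$U_\omega=\Big\{\lambda\Big(\sum_{j\ge0}c_j\theta_l^{\,j}\Big)_{l=1}^d:\ c_j\in\mathbb Z,\ |c_j|\le B,\ \operatorname{sign}c_0=\omega\Big\}.$$
The first and third properties are immediate.

Suppose two of these sets meet. Subtracting the two representations gives a power series $F$ that vanishes at every $\theta_l$, has $|F(0)|\ge1$, and has coefficients of modulus at most $2B$. Jensen's formula on the circle of radius $\sqrt\theta$ gives
$$\theta^{-d/2}\le\frac{2B}{1-\sqrt\theta}.$$
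Choose $d$ so large that this fails. The three compact sets are then disjoint. For large $\lambda$, their mutual distances are at least $\frac12$, which is the second property.

**(g) Gaussian noise.** Let $\Sigma=\frac1I\sum_i\xi_i\xi_i^{\mathsf T}$, so that $\Sigma\preceq s^2Q$. Write the Gaussian errors as $\Sigma^{1/2}\zeta_k/\sqrt B$, with $\zeta_k$ standard Gaussian.

Compare two deterministic input sequences that differ by $\Delta_k$, and let $z^k$ be the difference of the resulting iterates. In this example $\widehat Q=Q$ for every minibatch, so (5) applies with $e=-\Sigma^{1/2}\Delta_k/\sqrt B$. We have
$$\langle z,e\rangle\le s\|z\|_Q\|\Delta_k\|/\sqrt B,\qquad\|e\|^2\le Ls^2\|\Delta_k\|^2/B.$$
Young's inequality and $\gamma L\le1$ give
$$\|z^{k+1}\|^2\le\|z^k\|^2+\frac{6\gamma s^2}B\|\Delta_k\|^2.$$
Thus $f(x^t)$ is a $(6\gamma s^2/B)^{1/2}$-Lipschitz function of $(\zeta_0,\dots,\zeta_{t-1})$. The Gaussian Poincaré inequality proves (iii). ∎
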